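# EXTRA-GRADIENT AND KM METHODS WITH IRREGULAR STEP SIZES: STRONG CONVERGENCE AND A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheme of Yao, Liou and Yang for an inverse-strongly monotone variational inequality and a non-expansive fixed point problem having a common solution in a Hilbert space. The KM weights $\beta_n$ are allowed to vary in $[0,1]$, and the step sizes $\lambda_n$ in a compact part of the admissible interval. Under one joint hypothesis on the parameters, we give a necessary and sufficient criterion for strong convergence to the nearest solution on every such problem. The hypothesis does not restrict the variation of $\lambda_n$ if the anchor weights $\alpha_n\to0$ have bounded variation, or if $\alpha_n=o(\beta_n)$. It also holds if $\alpha_n=O(n^{-s_1})$ and $\lambda_n-\lambda=O(n^{-s_2})$, where $s_1>0$, $s_2\ge0$ and $s_1+s_2>1/2$. The number $1/2$ is sharp. Below it, we construct a problem and parameters satisfying the criterion for which $\lambda_n$ converges but the iterates do not converge strongly from any starting point.

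*Key words and phrases*: Extra-gradient method, KM method, Variational inequality, Non-expansive mapping, Variable step size.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $A:C\to H$, write $VI(C,A)$ for the set of points $x\in C$ satisfying
$$\langle Ax,y-x\rangle\ge0,\qquad\forall y\in C.$$
We suppose that $A$ is $\alpha$-inverse-strongly monotone and that $S:C\to C$ is non-expansive. We seek the point of $\Omega=VI(C,A)\cap Fix(S)$ nearest to a given $u\in H$.

The classical tools are Korpelevich's extra-gradient method [10] and the Krasnosel'skiĭ–Mann (KM) method. In infinite dimensions these guarantee only weak convergence; for the KM method see [6]. To obtain strong convergence, Yao, Liou and Yang [22] considered the case $u=0$, $\beta_n\equiv\beta\in(0,1)$ of the scheme
$$\begin{cases}z_n=P_C[x_n-\lambda_nAx_n],\\ y_n=P_C[\alpha_nu+(1-\alpha_n)(z_n-\lambda_nAz_n)],\\ x_{n+1}=\beta_nx_n+(1-\beta_n)Sy_n,\end{cases}\tag{1.1}$$
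with $\lambda_n\in[a,b]\subset(0,2\alpha)$. Assuming $\Omega\ne\emptyset$, they proved that $x_n\to P_\Omega(0)$ if
$$\text{(i) }\alpha_n\to0,\qquad\text{(ii) }\sum\alpha_n=\infty,\qquad\text{(iii) }\lambda_{n+1}-\lambda_n\to0.$$

When $A=0$, $\beta_n=0$ and $u\in C$, the sequence $\{y_n\}$ is Halpern's iteration [7]. Lions [13], Wittmann [20] and Xu [21] proved its convergence under regularity conditions on $\{\alpha_n\}$. Suzuki showed that (i) and (ii) suffice if the mapping is averaged [15], but not in general [16].

The results known to us with further variable parameters follow one of two routes. On the first, the KM weights stay away from $0$ and $1$. Maingé's technique [14] then applies, and it does not need a condition such as (iii). On the second, averaging may be absent, but the parameters must vary slowly. Thus Iiduka and Takahashi [8] assume bounded variation of both $\{\alpha_n\}$ and $\{\lambda_n\}$, while Boţ, Csetnek and Meier [3] assume it of the anchor and KM weights. Recent quantitative results can be found in [4], [5].

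This paper treats the case in which averaging may be absent and the step sizes are irregular as well. Theorem 3.1 gives an exact convergence criterion under a joint hypothesis (H) on the parameters. It contains the theorem of [22]. It also shows that, for every null sequence $\{\alpha_n\}\subset[0,1)$ of bounded variation and arbitrary $\beta_n\in[0,1]$ and $\lambda_n\in[a,b]$, the only requirement is $\sum\alpha_n(1-\beta_n)=\infty$.

The criterion does not involve $\lambda_n$, so one might expect (H) to be superfluous. Theorem 3.3 shows that it is not, even under (iii), and that (H) gives the correct critical exponent. Oscillations of the step size that tend to zero can destroy the strong convergence of a scheme that converges with a constant step.

## 2. Preliminaries

The mapping $A$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for $x,y\in C$. A mapping is *non-expansive* if it is $1$-Lipschitz. The metric projection $P_C$ is firmly non-expansive:
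$$\|P_Cx-P_Cy\|^2\le\langle x-y,P_Cx-P_Cy\rangle .$$
We denote the unit circle in $\mathbb C$ by $\mathbb T$. For a sequence $\{f_k\}$ and a finite set $J$ of indices, we put $f(J)=\sum_{k\in J}f_k$.

The first lemma is standard (compare [18]).

**Lemma 2.1.** *For $\mu\in(0,2\alpha)$, the mappings $I-\mu A$ and $G_\mu=P_C(I-\mu A)$ are non-expansive, and $Fix(G_\mu)=VI(C,A)$. For $x\in C$, $q\in VI(C,A)$ and $\lambda\in(0,2\alpha)$,*
$$\|G_\mu x-q\|^2\le\|x-q\|^2-\Big(1-\frac{\mu}{2\alpha}\Big)\|x-G_\mu x\|^2,$$
$$\|G_\mu x-G_\lambda x\|\le|1-\mu/\lambda|\,\|x-G_\lambda x\|.$$

*Proof.* We verify the two inequalities. Put $w=x-G_\mu x$ and $d=Ax-Aq$. Firm non-expansivity gives
$$\begin{aligned}\|G_\mu x-q\|^2&\le\|x-q-\mu d\|^2-\|w-\mu d\|^2\\&\le\|x-q\|^2-\|w\|^2+2\mu(\|w\|\|d\|-\alpha\|d\|^2),\end{aligned}$$
and the last bracket is at most $\|w\|^2/(4\alpha)$. The second inequality follows from the identity
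$$G_\lambda x=P_C[G_\lambda x+(\mu/\lambda)(x-\lambda Ax-G_\lambda x)].\qquad∎$$

Next we need an averaged form of Xu's lemma [21].

**Lemma 2.2.** *Let $0\le\gamma_n\to0$, and let $J_i=[n_i,n_{i+1})$ be consecutive intervals of integers with $\gamma(J_i)\ge1$. Let $a_n\ge0$ and $b_n$ be bounded sequences such that*
$$a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n,\qquad\limsup_{i\to\infty}\sum_{k\in J_i}\gamma_kb_k\le0.$$
*Then $a_n\to0$.*

*Proof.* Let $K>0$ bound both sequences and put $e_i=\sum_{J_i}\gamma_ka_k$. Then
$$a_{n_{i+1}}+e_i\le a_{n_i}+o(1).\tag{2.1}$$
If $a_n\ge\varepsilon$, then $a_k\ge\varepsilon/2$ for every $k<n$ with $\gamma([k,n))\le\varepsilon/(2K)$. For large $n$ these indices contribute at least $\varepsilon^2/(8K)$ to $\sum\gamma_ka_k$. They lie in $J_i$ if $n=n_{i+1}$, and in $J_{i-1}\cup J_i$ if $n\in J_i$.

Apply (2.1) along a subsequence on which $a_{n_{i+1}}$ tends to its upper limit. There $e_i\to0$, so this upper limit is zero. Now (2.1) gives $e_i\to0$ along the whole sequence, and hence $a_n\to0$. ∎

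We also use three classical theorems.

**Lemma 2.3.** (a) (Herglotz; see [9].) *Every positive semidefinite function on $\mathbb Z$ has the form $t\mapsto\int_{\mathbb T}\zeta^t\,d\nu$, where $\nu$ is a finite positive measure.*

(b) (Kirszbraun–Valentine [19].) *A non-expansive mapping from a subset of one Hilbert space into another extends non-expansively to the whole space.*

(c) (Fejér–van der Corput; see [11, Chapter 1, Section 3].) *If $c>0$ is not an integer and $t\ne0$ is real, then $\{tj^c\}_{j\ge1}$ is uniformly distributed modulo one.*

## 3. Main Results

Fix $\alpha>0$ and sequences $\alpha_n\in[0,1)$, $\beta_n\in[0,1]$ and $\lambda_n\in[a,b]\subset(0,2\alpha)$. Set
$$\tau_n=1-\beta_n,\qquad\gamma_n=\alpha_n\tau_n,\qquad\kappa_n=\beta_n\tau_n,\qquad\sigma_n=\gamma_n+\kappa_n.$$
Let $\chi_n=1$ if $\beta_n\le1/2$ and $\chi_n=0$ otherwise. Note that $|\tau_n-\chi_n|\le2\kappa_n$. Put $N_n=\sum_{k<n}\chi_k$ and, for $\zeta\in\mathbb T$,
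$$\omega_m(\zeta)=\sup\Big\{\Big|\sum_{k\in J}\gamma_k\zeta^{N_k}\Big|:\ J\subset[m,\infty)\text{ a finite interval},\ \sigma(J)\le1\Big\}.$$

Our hypothesis is the following.

**(H)** There are $\lambda\in[a,b]$ and nonnegative sequences $\rho_n\to0$, $\varepsilon_n\to0$ and $d_n$, with $\sum d_n<\infty$, such that
$$\alpha_n\le\rho_n+\varepsilon_n\beta_n,\qquad|\rho_{n+1}-\rho_n|+\tau_n\rho_n^2(\lambda_n-\lambda)^2\le\varepsilon_n\gamma_n+d_n.$$

It implies $\alpha_n\to0$, and it holds in each of the following cases.

- **(H1)** $\alpha_n=o(\beta_n)$. Take $\rho_n=0$ for large $n$.
- **(H2)** $\alpha_n\to0$, and either $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}-\alpha_n=o(\gamma_n)$. Take $\rho_n=\alpha_n$ and use $\tau_n\alpha_n^2=\alpha_n\gamma_n$.
- **(H3)** $\alpha_n=O(n^{-s_1})$ and $\lambda_n-\lambda=O(n^{-s_2})$, with $s_1>0$, $s_2\ge0$ and $s_1+s_2>1/2$. Take for $\rho_n$ a multiple of $(n+1)^{-s_1}$.
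- **(H4)** $\alpha_n\to0$ and $\sum(\lambda_n-\lambda)^2<\infty$. Take $\rho_n=\sup_{k\ge n}\alpha_k$.

In (H1), in (H2), and in (H3) with $s_2=0$, the sequence $\{\lambda_n\}\subset[a,b]$ is arbitrary.

**Theorem 3.1.** *Under* (H), *the following statements are equivalent.*

(a) *For every $H$ and $C$, every $\alpha$-inverse-strongly monotone $A:C\to H$ and non-expansive $S:C\to C$ with $\Omega\neq\emptyset$, and all $u\in H$ and $x_0\in C$, the sequence* (1.1) *converges strongly to $P_\Omega u$.*

(b) *This convergence holds for $H=C=\mathbb C$, $A=0$, $u=1$, $x_0=0$ and $Sx=\zeta x$, for every $\zeta\in\mathbb T$.*

(c) *$\sum\gamma_n=\infty$, and $\omega_m(\zeta)\to0$ as $m\to\infty$ for every $\zeta\in\mathbb T\setminus\{1\}$.*

**Corollary 3.2.** *Under* (H1) *or* (H2), *and for any $\{\lambda_n\}\subset[a,b]$, statement* (a) *holds if and only if $\sum\alpha_n(1-\beta_n)=\infty$.*

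**Theorem 3.3.** *Let $c>2$ be a non-integer and let $0\le s<\frac12-\frac1c$. Put $\beta_n=0$ and*
$$\alpha_n=\frac1{j+1}\ \text{ if }n=\lfloor j^c\rfloor,\ j\ge1,\qquad\alpha_n=0\ \text{ otherwise}.\tag{3.1}$$
*These parameters satisfy condition* (c). *Nevertheless, there exist a Hilbert space $H=C$, a linear $\frac12$-inverse-strongly monotone $A$, a non-expansive $S$ with $\Omega\ne\emptyset$, a point $u$, and step sizes*
$$\lambda_n\in[\tfrac14,\tfrac34],\qquad\lambda_n-\tfrac12=o(n^{-s}),$$
*such that* (1.1) *does not converge strongly for any $x_0$.*

The proofs are split into conclusions. In Conclusions 3.4–3.7 we assume (H) and (c), and fix data as in (a). Put $p=P_\Omega u$ and
$$B=\{x\in C:\|x-p\|\le\max(\|u-p\|,\|x_0-p\|)\}.$$
Define
$$T_\mu=SG_\mu^2,\qquad T=T_\lambda,\qquad r(x)=\|x-Tx\|,\qquad g(x)=\|x-G_\lambda x\|.$$
Write $r_k=r(x_k)$, $g_k=g(x_k)$ and $\eta_k=|\lambda_k-\lambda|$. The letter $K$ denotes constants depending only on the data and the parameter sequences, unless we say otherwise. We begin with two facts.

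**Fact 1.** The set $B$ is invariant under $S$ and $G_\mu$. By Lemma 2.1, there is $c_0>0$ such that, for $x\in B$, $\mu\in[a,b]$ and $q\in\Omega$,
$$\|T_\mu x-Tx\|\le K|\mu-\lambda|g(x),\qquad\|T_\mu x-q\|^2\le\|x-q\|^2-c_0g(x)^2.\tag{3.2}$$
In particular, $Fix(T)=\Omega$.

**Fact 2.** As observed in [22], $p=P_C[\alpha_np+(1-\alpha_n)(p-\lambda_nAp)]$. Hence
$$\|y_n-p\|\le\alpha_n\|u-p\|+(1-\alpha_n)\|x_n-p\|,$$
and all the iterates lie in $B$. Since $A$ is bounded on $B$, we have $\|y_n-G_{\lambda_n}^2x_n\|\le K\alpha_n$. Therefore
$$\|x_{n+1}-\beta_nx_n-\tau_nT_{\lambda_n}x_n\|\le K\gamma_n.\tag{3.3}$$

Divide the indices into consecutive intervals $J_i=[n_i,n_{i+1})$, each as short as possible subject to $\gamma(J_i)\ge1$. Then $\gamma(J_i)\le2$ and $\gamma(J_i)\to1$. Fix a free ultrafilter $\mathcal U$ and define, for bounded real sequences,
$$\mathcal L(f_k)=\lim_{i\to\mathcal U}\sum_{k\in J_i}\gamma_kf_k.$$
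This functional is linear and positive, and it extends the ordinary limit. It need not be shift invariant.

**Conclusion 3.4.** Put $e_k=\gamma_k+\kappa_kr_k^2+\eta_k\tau_kg_k$. For $q\in\Omega\cap B$,
$$\sum_{J_i}(\kappa_kr_k^2+\tau_kg_k^2)\le K,\qquad\sum_{J_i}\big|\|x_{k+1}-q\|^2-\|x_k-q\|^2\big|\le K.\tag{3.4}$$
Moreover, for every bounded real sequence $\{\psi_k\}$,
$$\sum_{J_i}\rho_ke_k\to0,\qquad\sum_{J_i}\rho_k(\psi_{k+1}-\psi_k)\to0.\tag{3.5}$$

*Proof.* By (3.3),
$$\|x_{k+1}-q\|^2\le\beta_k\|x_k-q\|^2+\tau_k\|T_{\lambda_k}x_k-q\|^2-\kappa_k\|x_k-T_{\lambda_k}x_k\|^2+K\gamma_k.\tag{3.6}$$
Insert (3.2) and sum over $J_i$. Since $r_k^2\le2\|x_k-T_{\lambda_k}x_k\|^2+Kg_k^2$ and $\kappa_k\le\tau_k$, we get the first bound in (3.4). The second holds because $\|x_k-q\|^2$ is bounded and its increments are at most $K\gamma_k$.

By (H),
$$\sum_{J_i}\big(|\rho_{k+1}-\rho_k|+\tau_k\rho_k^2\eta_k^2\big)\to0.$$
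Summation by parts gives the second limit in (3.5). The first follows from $\rho_k\to0$, (3.4) and
$$\sum_{J_i}\rho_k\eta_k\tau_kg_k\le\Big(\sum_{J_i}\tau_k\rho_k^2\eta_k^2\Big)^{1/2}\Big(\sum_{J_i}\tau_kg_k^2\Big)^{1/2}.\qquad∎$$

**Conclusion 3.5.** For $q\in\Omega\cap B$ and integers $s,t\ge0$, the number $\mathcal L\langle T^sx_k-q,T^tx_k-q\rangle$ depends only on $|s-t|$. Also, $\mathcal L(g(T^tx_k))=0$.

*Proof.* Let $\varphi$ be a Lipschitz function on $B$ with $0\le\varphi\le Kr$. In this proof, constants may depend on $\varphi$, $s$ and $t$. From (3.2) and (3.3),
$$\|x_{k+1}-T^{\chi_k}x_k\|\le K(\kappa_kr_k+\gamma_k+\eta_k\tau_kg_k).$$
Both $\varphi(x_k)$ and $\varphi(Tx_k)$ are at most $Kr_k$, because $r(Tx)\le r(x)$. Hence $|\varphi(x_{k+1})^2-\varphi(T^{\chi_k}x_k)^2|\le Ke_k$. Using $|\tau_k-\chi_k|\le2\kappa_k$, we obtain
$$\big|\tau_k[\varphi(Tx_k)^2-\varphi(x_k)^2]-[\varphi(x_{k+1})^2-\varphi(x_k)^2]\big|\le Ke_k.$$
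Thus (3.5) yields
$$\sum_{J_i}\rho_k\tau_k[\varphi(Tx_k)^2-\varphi(x_k)^2]\to0.\tag{3.7}$$
Furthermore, $\gamma_k\le\rho_k\tau_k+\varepsilon_k\kappa_k$ and (3.4) show that
$$0\le f_k\le Kr_k^2\ \text{ and }\ \sum_{J_i}\rho_k\tau_kf_k\to0\quad\Longrightarrow\quad\mathcal L(f_k)=0.\tag{3.8}$$

First take $\varphi(x)=\|T^sx-T^tx\|$. Since $\varphi\circ T\le\varphi$, (3.7) and (3.8) give
$$\mathcal L\|T^{s+1}x_k-T^{t+1}x_k\|^2=\mathcal L\|T^sx_k-T^tx_k\|^2.\tag{3.9}$$

Next put $D_t(x)=\|T^tx-q\|^2-\|T^{t+1}x-q\|^2$, so that $0\le D_t\le Kr$. By (3.2) and (3.6),
$$\tau_kD_0(x_k)\le\|x_k-q\|^2-\|x_{k+1}-q\|^2+Ke_k.$$
Therefore $\sum_{J_i}\rho_k\tau_kD_0(x_k)\to0$. Take $\varphi(x)=\|x-q\|^2-\|T^tx-q\|^2$. Then $\varphi\circ T+D_0=\varphi+D_t$, and squaring gives
$$D_t^2\le(\varphi\circ T)^2-\varphi^2+KD_0.$$
By (3.7) and (3.8), $\mathcal L(D_t(x_k)^2)=0$, and so $\mathcal L(D_t(x_k))=0$.

Thus $\mathcal L\|T^tx_k-q\|^2$ is independent of $t$. Together with (3.9) and polarization, this proves the first assertion. The second follows from $c_0g(T^tx)^2\le D_t(x)$. ∎

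Define $v_t$ by $\langle v_t,y\rangle=\mathcal L\langle T^tx_k,y\rangle$ for $y\in H$. Since $B$ is closed and convex, $v_t\in B$. The next step combines the averaging argument of nonlinear ergodic theory [1], [17] with the spectral argument used for linear weighted means [2].

**Conclusion 3.6.** There are $q\in\Omega\cap B$ and a finite positive measure $\nu$ on $\mathbb T$ such that
$$\Big\|\sum_t\pi_t(v_t-q)\Big\|^2\le\int_{\mathbb T\setminus\{1\}}\Big|\sum_t\pi_t\zeta^t\Big|^2d\nu\tag{3.10}$$
for every finitely supported real sequence $\{\pi_t\}$. The functions
$$\Phi_t(y)=\|y-q\|^2-2\langle y-q,v_t-q\rangle$$
satisfy
$$\Phi_{t+1}(T_\mu y)\le\Phi_t(y),\qquad y\in B,\ \mu\in[a,b].\tag{3.11}$$

*Proof.* Conclusion 3.5 and Lemma 2.3(a) provide $\nu$ with
$$\mathcal L\langle T^sx_k-p,T^tx_k-p\rangle=\int_{\mathbb T}\zeta^{s-t}d\nu.$$
Consequently,
$$\Big\|\sum_t\pi_t(v_t-p)\Big\|^2\le\mathcal L\Big\|\sum_t\pi_t(T^tx_k-p)\Big\|^2=\int_{\mathbb T}\Big|\sum_t\pi_t\zeta^t\Big|^2d\nu.\tag{3.12}$$
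The polynomials $s^{-1}\sum_{t<s}\zeta^t$ converge boundedly to the indicator of $\{1\}$. Hence the means $s^{-1}\sum_{t<s}v_t$ form a Cauchy sequence. Let $q\in B$ be their limit. Apply (3.12) to the coefficients $\pi_t-s^{-1}\mathbf 1_{\{t<s\}}\sum_j\pi_j$ and let $s\to\infty$. This gives (3.10).

By (3.2),
$$\|T_\mu y-T^{t+1}x_k\|\le\|y-T^tx_k\|+Kg(T^tx_k).$$
Thus $\mathcal L\|T_\mu y-T^{t+1}x_k\|^2\le\mathcal L\|y-T^tx_k\|^2$. Expand both sides about any $w\in\Omega\cap B$. Conclusion 3.5 gives
$$\|T_\mu y-w\|^2-2\langle T_\mu y-w,v_{t+1}-w\rangle\le\|y-w\|^2-2\langle y-w,v_t-w\rangle.$$
Taking $w=p$, averaging over $t$ and passing to the limit, we find $\|T_\mu y-q\|\le\|y-q\|$. The choice $y=q$, $\mu=\lambda$ shows that $q\in Fix(T)=\Omega$. We may therefore take $w=q$, which gives (3.11). ∎

**Conclusion 3.7.** $v_0\in\Omega$.

*Proof.* We show that $v_0=q$. Put $\tilde r_k=r_k+g_k$. The functions $\Phi_t$ are Lipschitz on $B$, uniformly in $t$. By (3.2), (3.3) and (3.11),
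$$\Phi_{t+\chi_k}(x_{k+1})\le\Phi_t(x_k)+K(\gamma_k+\kappa_k\tilde r_k).$$
Hence, for $k\le l$,
$$2\langle x_k-q,v_0-q\rangle\le\|x_k-q\|^2-\Phi_{N_l-N_k}(x_l)+K\sum_{j=k}^{l-1}(\gamma_j+\kappa_j\tilde r_j).\tag{3.13}$$

Fix $\delta\in(0,1/4)$ and an integer $s\ge1$. The constants below depend on neither. Take $i$ so large that $\gamma_k\le\delta$ on $J_i$. Cut $J_i$ into consecutive blocks $E$, ending a block when its $\sigma$-sum first reaches $\delta$ or when $J_i$ ends. Then
$$\sigma(E\setminus\{\max E\})<\delta,\qquad\gamma(E)\le2\delta,\qquad\sigma(E)\le1,$$
and $\sigma(E)\ge\delta$ for every block except possibly the last. Put $\Delta(E)=\sum_E\sigma_j\tilde r_j^2$. By (3.4), $\sum_E\Delta(E)\le K$.

We estimate $\sum_{J_i}2\gamma_k\langle x_k-q,v_0-q\rangle$. The last two blocks contribute at most $K\delta$. Let $E$ be any other block and let $E^+$ be its successor.

*Case 1: $\gamma(E)\ge\delta^3$.* Take $l=\max E$ in (3.13). For $k\in E$,
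$$2\langle x_k-q,v_0-q\rangle\le\|x_k-q\|^2-\|x_l-q\|^2+2\langle x_l-q,v_{N_l-N_k}-q\rangle+K\delta.$$
By (3.10), condition (c) and dominated convergence,
$$\Big\|\sum_{k\in E}\gamma_k(v_{N_l-N_k}-q)\Big\|^2\le\int_{\mathbb T\setminus\{1\}}\omega_{n_i}^2\,d\nu\to0.$$
There are at most $2\delta^{-3}$ such blocks. The inner products on the right therefore contribute $o(1)$ in total as $i\to\infty$.

*Case 2: $\gamma(E)<\delta^3$.* Choose $l\in E^+$ with $\tilde r_l^2\le\Delta(E^+)/\delta$. For $k\in E$, the last sum in (3.13) is at most $K\delta+\Delta(E)^{1/2}$, where the second term accounts for $j=\max E$. By (3.11),
$$\Phi_t(x_l)\ge\Phi_{t+j}(T^jx_l)\ge\Phi_{t+j}(x_l)-Kjr_l.$$
Average over $0\le j<s$ and use (3.10). Uniformly in $t$, we get
$$\Phi_t(x_l)\ge\|x_l-q\|^2-K\theta_s-Ksr_l,\qquad\theta_s^2=\int_{\mathbb T\setminus\{1\}}\Big|\frac1s\sum_{j<s}\zeta^j\Big|^2d\nu.$$
Thus
$$\begin{aligned}2\langle x_k-q,v_0-q\rangle\le{}&\|x_k-q\|^2-\|x_l-q\|^2\\&+K\big(\delta+\theta_s+\Delta(E)^{1/2}+s\delta^{-1/2}\Delta(E^+)^{1/2}\big).\end{aligned}$$
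Over these blocks, $\sum\gamma(E)^2\le2\delta^3$. By the Cauchy–Schwarz inequality, the second line contributes at most $K(s\delta+\theta_s)$ in total.

In both cases $k,l\in E\cup E^+$. By (3.4) and $\gamma(E)\le2\delta$, the differences $\|x_k-q\|^2-\|x_l-q\|^2$ contribute at most $K\delta$ in total. Passing to the limit along $\mathcal U$, we obtain
$$2\|v_0-q\|^2\le K(s\delta+\theta_s).$$
Let $\delta\to0$ and then $s\to\infty$. Since $\theta_s\to0$, we have $v_0=q$. ∎

*Proof of Theorem 3.1.* (c)⇒(a). Fact 2 and firm non-expansivity give
$$\|y_n-p\|^2\le\alpha_n\langle u-p,y_n-p\rangle+(1-\alpha_n)\|x_n-p\|\|y_n-p\|.$$
Put $b_n=2\langle u-p,y_n-p\rangle$. Then $\|y_n-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_nb_n$, and so
$$\|x_{n+1}-p\|^2\le(1-\gamma_n)\|x_n-p\|^2+\gamma_nb_n.$$
Since $\|y_n-x_n\|\le K(\alpha_n+g_n)$, Conclusions 3.5 and 3.7 show that
$$\mathcal L(b_k)=2\langle u-p,v_0-p\rangle\le0.$$
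This holds for every free ultrafilter, so $\limsup_i\sum_{J_i}\gamma_kb_k\le0$. Lemma 2.2 gives $x_n\to p$.

(a)⇒(b) is immediate.

(b)⇒(c). Here
$$x_{k+1}=(\beta_k+\tau_k(1-\alpha_k)\zeta)x_k+\gamma_k\zeta.$$
For $\zeta=1$ we have $1-x_n=\prod_{k<n}(1-\gamma_k)\to0$. As $\gamma_k<1$, this forces $\sum\gamma_k=\infty$.

For $\zeta\ne1$ we have $x_k\to0$ and
$$\big|\zeta^{-N_{k+1}}x_{k+1}-\zeta^{-N_k}x_k-\gamma_k\zeta^{1-N_{k+1}}\big|\le4\sigma_k|x_k|.$$
If $\chi_k=1$, then $1-N_{k+1}=-N_k$. If $\chi_k=0$, then $\gamma_k\le2\alpha_k\kappa_k$. Summing over an interval and taking conjugates, we find
$$\omega_m(\zeta)\le6\sup_{k\ge m}|x_k|+4\sup_{k\ge m}\alpha_k\to0.\qquad∎$$

*Proof of Corollary 3.2.* It suffices to show that $\omega_m(\zeta)\to0$ for $\zeta\ne1$. Under (H1), this follows from $\gamma_k=o(\kappa_k)$. Under (H2), use $|\gamma_k-\alpha_k\chi_k|\le2\alpha_k\kappa_k$ and
$$\chi_k\zeta^{N_k}=\frac{\zeta^{N_{k+1}}-\zeta^{N_k}}{\zeta-1},$$
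and sum by parts. ∎

We turn to Theorem 3.3. From here on, the auxiliary symbols of (H) and of the preceding proofs are free for new use.

The example has two parts. A nonlinear part absorbs the component of the iterate along $u$ and stores it in almost fixed directions. These directions drift weakly to zero, a phenomenon familiar from [6]. A linear part, driven by the oscillation of $\lambda_n$, returns one stored component to $u$ exactly when the next nonzero $\alpha_n$ occurs.

A *configuration* $\xi$ is a finite list of particles $(t,q)$, each with a position $t\ge0$ and an amplitude $q\ge0$. Cut $[0,\infty)$ into cells at the points of a Poisson process of rate one. We use the standard fact that $t$ and $t'$ share a cell with probability $e^{-|t-t'|}$. For a cell $D$, let $\xi_D\in\ell^2$ list the amplitudes of the particles in $D$ in nonincreasing order, followed by zeros. The formula
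$$\langle[\xi],[\xi']\rangle=\mathbb E\sum_D\langle\xi_D,\xi'_D\rangle$$
defines a positive semidefinite kernel. It therefore defines a Hilbert space $H_0$, the closed span of the vectors $[\xi]$. The number $\|[\xi]\|^2$ is the sum of the squared amplitudes.

Put $v(L)=[(L,1)]$ and $g(L)=[(L,1),(L,1)]-v(L)$. The inner products of $[\xi]$ with these vectors are the expected largest and second largest amplitudes in the cell of $L$. This gives the first two of the following properties.

- **(P1)** The vectors $v(L),g(L)$ are orthonormal, and $[(L,p),(L,q)]=pv(L)+qg(L)$ for $p\ge q\ge0$. Moreover, $v(L)\rightharpoonup0$ as $L\to\infty$.
- **(P2)** If $\xi$ consists of two particles of amplitude at most $1$, one of them at $L$, then $0\le\langle[\xi],g(L')\rangle\le e^{-|L-L'|}$.
- **(P3)** Moving a particle of amplitude at most $1$ through a distance $d$ changes $[\xi]$ by at most $\sqrt{2d}$.

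For (P3), the particle changes cell with probability at most $d$. When it does, two lists change, each by at most $1$ in norm.

**Conclusion 3.8.** Let $h:[0,\infty)\to[0,\infty)$ be nondecreasing and $1$-Lipschitz. Let $h\xi$ be obtained by applying $h$ to all positions in $\xi$. There is a non-expansive $F:H_0\oplus\mathbb R\to H_0$ such that
$$F([\xi],q)=[h\xi,(0,q)],\qquad q\ge0.$$

*Proof.* By the rearrangement inequality, $\langle\xi_D,\xi'_D\rangle$ is the largest sum of products of amplitudes over matchings between the particles of $\xi$ and $\xi'$ in $D$. Merging cells therefore cannot decrease $\sum_D\langle\xi_D,\xi'_D\rangle$.

Order all the positions occurring in $\xi$ and $\xi'$. The gaps between them are cut independently, a gap of length $d$ with probability $1-e^{-d}$. The mapping $h$ preserves the order and enlarges no gap. We can thus couple the two partitions of the particles so that the partition after applying $h$ is coarser. Hence $\langle[h\xi],[h\xi']\rangle\ge\langle[\xi],[\xi']\rangle$.

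Adding the particles $(0,q)$ and $(0,q')$ increases the inner product by at least $qq'$, since they can be matched with each other. It follows that
$$\|[h\xi,(0,q)]-[h\xi',(0,q')]\|^2\le\|[\xi]-[\xi']\|^2+(q-q')^2.$$
So $F$ is well defined and non-expansive on these points. Lemma 2.3(b) extends it. ∎

We now specify the data. Since $s<\frac12-\frac1c$, there are $c_1,c_2$ with
$$c/2<c_1,\qquad c_1+cs<c_2<c-1.$$
For integers $\Lambda_i$, $i\ge1$, put $\varepsilon_i=\Lambda_i^{-c_1}$. Let $M_i=2^{m_i}$ be the least power of two not below $\Lambda_i^{c_2}$. Set $\varepsilon_0=1$, $L_0=0$ and $L_i=L_{i-1}+2\log(1/\varepsilon_i)$. Choose the $\Lambda_i$ inductively, with $\Lambda_{i+1}>2\Lambda_i$, so large that
$$\sum_{i\ge1}\varepsilon_i\le10^{-3},\qquad\sum_{i'>i}\varepsilon_{i'}\le\varepsilon_i^2,\qquad M_i\varepsilon_i\ge4,$$
$$2+L_i\varepsilon_{i-1}^{-4}\le(\log\Lambda_i)^2,\qquad(\log\Lambda_i)^2+4M_i(m_i+2)\le\Lambda_i^{c-1}.\tag{3.14}$$
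Take $F$ from Conclusion 3.8 for the nondecreasing $1$-Lipschitz function
$$h(t)=\min\{t+\varepsilon_{i-1}^4,\ L_i+\varepsilon_i^4\},\qquad L_{i-1}\le t\le L_i.$$

For each $i$, write $m=m_i$ and $M=M_i$, and form the following tree. Its vertices are $(k,t)$, where $0\le k\le m+1$ and $t$ is a residue modulo $2^{\min(k,m)}$. The parent of $(k+1,t)$ is $(k,t)$, with $t$ reduced as appropriate. This is a binary tree of depth $m$ with one extra vertex attached to each leaf. Color its edges $0,1,2$ so that adjacent edges have different colors and color $0$ does not occur at the root $o=(0,0)$.

Let $W_i$ have the orthonormal basis $e_{x,l}$, where $x$ is a vertex and $l\in\{0,1,2,3\}$. Call $e_{(m+1,M-1),3}$ the *exit vector*. Define $R$ to be zero on the exit vector, and otherwise put
$$Re_{x,l}=e_{x,l+1}\quad(l<3),\qquad Re_{(k,t),3}=-e_{(k,t+1),0}.$$
On $W=\bigoplus W_i$, let $Q$ be the orthogonal projection onto the closed span of the exit vectors. Then $\|Ry\|^2+\|Qy\|^2=\|y\|^2$.

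Set $H=H_0\oplus\mathbb Ru\oplus W$, with $\|u\|=1$, and
$$S(x+qu+y)=F(x,q)+\|Qy\|u+Ry,\qquad x\in H_0,\ q\in\mathbb R,\ y\in W.$$
This mapping is non-expansive and $S0=0$. At a fixed point we have $Ry=y$, hence $Qy=0$ and $q=0$. Thus
$$u\perp Fix(S).\tag{3.15}$$

For vectors $e,e'$, let $e\wedge e'$ be the skew operator $z\mapsto\langle z,e\rangle e'-\langle z,e'\rangle e$. Define
$$Z_i=g(L_i)\wedge e_{o,0}+\sum_{(x,y)}\big(e_{x,l(x,y)}\wedge e_{y,l(x,y)}-e_{x,3}\wedge e_{y,3}\big).\tag{3.16}$$
The sum runs over the edges of the $i$th tree, with $x$ the parent and $l(x,y)$ the color. Each color class is a matching, so $\|Z_i\|\le4$. Hence $Z=\sum_{i\ge1}\varepsilon_iZ_i$ is skew and $\|Z\|\le1$. Put $A=-Z-Z^2$. Then
$$\langle Ax,x\rangle=\|Zx\|^2\ge\tfrac12\|Ax\|^2,$$
so $A$ is $\frac12$-inverse-strongly monotone, and $0\in\Omega$.

It remains to choose the step sizes. Write $n_j=\lfloor j^c\rfloor$. Fix $i$, drop it from $\Lambda,\varepsilon,L,M,m$, and put
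$$v=v(L),\quad g=g(L),\quad\mu=100\varepsilon,\quad\theta_0=\frac{\pi-2\mu}M,\quad\theta_k=\frac\pi M\ \ (k\ge1).$$
For $\Lambda\le j<2\Lambda$ we have $n_{j+1}-n_j\ge\Lambda^{c-1}$. Number the last $4M(m+2)$ indices of $[n_j,n_{j+1})$ by a local time $n=4t+l$, starting at zero, with $0\le l\le3$. Put
$$f_k(n)=(-1)^te_{(k,t),l}.$$
*Stage $k$*, for $0\le k\le m+1$, consists of the local times $4Mk\le n<4M(k+1)$.

- In stage $0$, use the step size $\frac12+(-1)^t\theta_0/(4\varepsilon)$ when $l=0$.
- In stage $k\ge1$, use $\frac12+\theta_k/(4\varepsilon)$ when $l$ is the color of the edge joining $(k-1,t)$ to $(k,t)$.

Do this for every $i$, and use the step size $\frac12$ at all other indices. The deviations from $\frac12$ are at most $\pi/(4M\varepsilon)\le\frac14$. They are $O(\Lambda^{c_1-c_2})$ and occur at global indices of order $\Lambda^c$. Thus $\lambda_n-\frac12=o(n^{-s})$.

One step of (1.1) is now the non-expansive mapping
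$$\Gamma_nx=S\big(\alpha_nu+(1-\alpha_n)(I-\lambda_nA)^2x\big).$$
When we follow an approximate trajectory, the errors made at the individual steps therefore at most add up. The constants in the $O$-terms below do not depend on $i$ or $j$.

**Fact 3.** Let $x=[\xi]+z$, where $\xi$ is as in (P2), $z\in\mathbb Ru\oplus W_i$ and $\|z\|\le2$. Then
$$(I-\lambda_nA)^2x=x+2\lambda_n\varepsilon Z_ix+O(\varepsilon^2).\tag{3.17}$$
Indeed, $\|Z_{i'}x\|=|\langle x,g(L_{i'})\rangle|$ for $i'\neq i$. By (P2), this is at most $\varepsilon^2$ for $i'<i$ and at most $1$ for $i'>i$. Hence $Zx=\varepsilon Z_ix+O(\varepsilon^2)$. By linearity, the same estimate holds on bounded subsets of $\mathbb Rg\oplus W_i$, a space containing $Z_ix$. Thus $Z^2x=O(\varepsilon^2)$, and (3.17) follows.

**Fact 4.** If $0\le q\le p\le1$, $y\in W_i$ and $Qy=0$, then
$$S(pv+qg+y)=pv+qg+Ry+O(\varepsilon^2).\tag{3.18}$$
This follows from (P1), (P3) and $h(L)=L+\varepsilon^4$.

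**Conclusion 3.9.** Let $0\le q\le p\le1$.

(a) Any $d$ consecutive steps with $\alpha_n=0$ and $\lambda_n=\frac12$ carry $pv+qg$ to $pv+qg+O(\varepsilon+d\varepsilon^2)$.

(b) Stages $0,\dots,m+1$ together carry $pv+qg$ to $pv+qu+O(\varepsilon+M(m+2)\varepsilon^2)$.

*Proof.* Replace $q$ by $q'=(1-\mu)q$, at a cost of $O(\varepsilon)$. Extend $R$ linearly by $Rg=g$. We follow the vectors $pv+q'Y_k(n,\phi)$, where $n$ is the local time and
$$Y_0(n,\phi)=\cos\phi\,g+\sin\phi\,f_0(n),\qquad0\le\phi\le\tfrac\pi2-\mu,$$
$$Y_k(n,\phi)=\sin\mu\,g+\cos\mu\,\big(\cos\phi\,f_{k-1}(n)+\sin\phi\,f_k(n)\big),\qquad k\ge1,\ \ 0\le\phi\le\tfrac\pi2.$$
Divide each stage into $M/2$ rounds of eight steps. For the moment, exclude the last round of stage $m$ and the last round of stage $m+1$. We claim that a round of stage $k$ replaces $Y_k(n,\phi)$ by $Y_k(n+8,\phi+\theta_k)$, with error $O(\varepsilon^2)$.

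Let $y=y^{(0)}=Y_k(n,\phi)$, and let $\lambda^{(0)},\dots,\lambda^{(7)}$ be the step sizes of the round. Define
$$\tilde y^{(l)}=y^{(l)}+2\lambda^{(l)}\varepsilon Z_iR^ly,\qquad y^{(l+1)}=R\tilde y^{(l)}.$$
Then $\|\tilde y^{(l)}-R^ly\|\le64\varepsilon$. The $g$-coordinate of $y$ lies in $[\sin\mu,1]$, so that of $q'\tilde y^{(l)}$ lies in $[0,p]$.

Also $Q\tilde y^{(l)}=0$. Indeed, these vectors reach level $m+1$ only in stages $m$ and $m+1$, and then only at the vertex $(m+1,t)$ for the current $t$. We have excluded the rounds of those stages in which $t\equiv M-1 \pmod M$.

Facts 3 and 4 therefore apply at each step. Since $Z_iv=0$, the round ends at $pv+q'y^{(8)}+O(\varepsilon^2)$, where
$$y^{(8)}=R^8y+\varepsilon\sum_{l=0}^7R^{8-l}Z_iR^ly+\varepsilon\sum_{l=0}^7(2\lambda^{(l)}-1)R^{8-l}Z_iR^ly.\tag{3.19}$$

The first sum vanishes. In each group of four steps, the two terms belonging to an edge in (3.16) cancel. The contributions of $g\wedge e_{o,0}$ at times $l$ and $l+4$ also cancel, because $Rg=g$ and $R^4=-I$ on the span of $e_{o,0},\dots,e_{o,3}$.

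The second sum has two nonzero coefficients. In stage $0$, at the corresponding times,
$$(-1)^tZ_ig=f_0,\qquad(-1)^tZ_if_0=-g.$$
In stage $k\ge1$, at the corresponding times,
$$Z_if_{k-1}=f_k,\qquad Z_if_k=-f_{k-1}.$$
Here we use that the coloring is proper and that color $0$ is absent at the root. For $k\geq1$, the component $\sin\mu\,g$ contributes only $O(\mu\theta_k)$. Since $\theta_k=O(\varepsilon)$, we obtain
$$y^{(8)}=Y_k(n+8,\phi)+\theta_k\,\partial_\phi Y_k(n+8,\phi)+O(\varepsilon^2).$$
This proves the claim.

The same calculation with $y=g$ and all step sizes equal to $\frac12$ proves (a). The fewer than eight steps left over cost $O(\varepsilon)$.

For (b), each stage takes $\phi$ through its whole range, and its final vector is the initial vector of the next stage. In each of the two excluded rounds, first increase $\phi$ to $\pi/2$ and then omit the factors $(I-\lambda_nA)^2$. By (3.17), this costs $O(\varepsilon)$. At the very last step $f_{m+1}$ is the exit vector up to sign, so $S$ transfers its amplitude to $u$. We arrive, within the stated error, at
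$$pv+q'\sin\mu\,g+q'\cos\mu\,u=pv+qu+O(\varepsilon).\qquad∎$$

**Conclusion 3.10.** There are $p_i,q_i\ge0$ with $p_i+q_i=\frac12$ such that the steps with indices in $[n_{\Lambda_i},n_{2\Lambda_i})$ carry $0$ to $p_iv(L_i)+q_iu+o(1)$ as $i\to\infty$.

*Proof.* Let $\Lambda\le j<2\Lambda$. Start at time $n_j$ from $pv+qu$, where $p,q\ge0$ and $p+q\le1$. Up to $O(\varepsilon)$, the first step produces $[(L,\bar p),(0,\bar q)]$, where
$$\bar p=\frac{jp}{j+1},\qquad\bar q=\frac{jq+1}{j+1}.$$

At each following step, omit $(I-\lambda_nA)^2$ and move the first particle back to $L$. By (3.17) and (P3), this costs $O(\varepsilon)$ per step. The second particle advances by at least $\varepsilon_{i-1}^4$ per step until it enters $[L,L+\varepsilon^4]$. We then move it to $L$. By (3.14), after at most $(\log\Lambda)^2$ steps in all we reach
$$\max(\bar p,\bar q)\,v+\min(\bar p,\bar q)\,g,$$
and stage $0$ has not yet begun.

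Apply Conclusion 3.9(a) and then (b). At time $n_{j+1}$ we reach $p^+v+q^+u$, where $p^+=\max(\bar p,\bar q)$ and $q^+=\min(\bar p,\bar q)$, with error
$$O\big(\varepsilon(\log\Lambda)^2+(n_{j+1}-n_j)\varepsilon^2\big).$$
The amplitudes satisfy
$$1-p^+-q^+=\frac j{j+1}(1-p-q).$$
Starting from $p=q=0$ at $j=\Lambda$, we thus have $p+q=\frac12$ at $j=2\Lambda$. The total error is
$$O\big(\Lambda^{1-c_1}(\log\Lambda)^2+\Lambda^{c-2c_1}\big),$$
which tends to zero because $c_1>c/2>1$. ∎

*Proof of Theorem 3.3.* We first check condition (c). Here $\gamma_n=\sigma_n=\alpha_n$, $N_n=n$ and $\sum\alpha_n=\infty$. Let $\zeta=e^{2\pi\mathrm i\vartheta}$ with $0<\vartheta<1$. Then
$$\zeta^{\lfloor j^c\rfloor}=e^{2\pi\mathrm i\vartheta j^c}\psi(j^c),\qquad\psi(y)=e^{-2\pi\mathrm i\vartheta(y-\lfloor y\rfloor)}.$$
Approximate $\psi$ in $L^1[0,1]$ by a trigonometric polynomial. By Lemma 2.3(c), the averages of the absolute error at the points $j^c$ tend to the $L^1$ error. By the same lemma, the averages of $e^{2\pi\mathrm i(\vartheta+k)j^c}$ tend to zero for each $k\in\mathbb Z$. Thus $\sum_{j\le n}\zeta^{\lfloor j^c\rfloor}=o(n)$. Summation by parts over intervals on which $\sum1/(j+1)\le1$ gives $\omega_m(\zeta)\to0$.

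Now suppose that $x_n\to x$ strongly for some $x_0$. Then $x=S(I-\frac12A)^2x$. Since $0\in\Omega$, Lemma 2.1 gives $x\in\Omega$, and so $x\perp u$ by (3.15). Conclusion 3.10 and the non-expansivity of the $\Gamma_n$ imply
$$\|x-p_iv(L_i)-q_iu\|\le\|x\|+o(1).$$
Since $v(L_i)\rightharpoonup0$, the square of the left side is
$$\|x\|^2+p_i^2+q_i^2+o(1)\ge\|x\|^2+\tfrac18+o(1).$$
This is a contradiction. ∎

**Remark 3.11.** For constant $\beta\in(0,1)$, condition (H1) reduces to $\alpha_n\to0$. Corollary 3.2 with $u=0$ therefore contains [22, Theorem 3.1], without (iii). Under (H2), the KM weights may vanish, tend to one or oscillate, provided that $\sum\alpha_n(1-\beta_n)=\infty$.

**Remark 3.12.** Suppose that $s_1>0$, $s_2\ge0$ and $s_1+s_2<1/2$. Choose a non-integer $c$ with $s_1\le1/c<1/2-s_2$. The weights (3.1) are $O(n^{-s_1})$, so Theorem 3.3 shows that the number $1/2$ in (H3) cannot be lowered. We do not settle the borderline case $s_1+s_2=1/2$.

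In particular, take $\beta_n=0$ and the weights (3.1) with a non-integer $c>1$. The verification of condition (c) above applies to every such $c$. With a constant step size, the scheme converges on every problem in Theorem 3.1(a), by (H4). With arbitrary step sizes in $[a,b]$, this remains true for $c<2$, by (H3). For every $c>2$ it can fail, even though (i), (ii) and (iii) all hold.

## 4. Application

A mapping $V:C\to C$ is *$k$-strictly pseudo-contractive*, where $0\le k<1$, if
$$\|Vx-Vy\|^2\le\|x-y\|^2+k\|(I-V)x-(I-V)y\|^2,\qquad x,y\in C.$$
Theorem 3.1 gives the following extension of [22, Theorem 4.1].

**Theorem 4.1.** *Let $V:C\to C$ be $k$-strictly pseudo-contractive and let $S:C\to C$ be non-expansive, with $Fix(V)\cap Fix(S)\ne\emptyset$. Let $\alpha_n\in[0,1)$, $\beta_n\in[0,1]$ and $\lambda_n\in[a,b]\subset(0,1-k)$ satisfy* (H) *and condition* (c) *of Theorem 3.1. For $u\in H$ and $x_0\in C$, define*
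$$\begin{cases}z_n=(1-\lambda_n)x_n+\lambda_nVx_n,\\ y_n=P_C[\alpha_nu+(1-\alpha_n)((1-\lambda_n)z_n+\lambda_nVz_n)],\\ x_{n+1}=\beta_nx_n+(1-\beta_n)Sy_n.\end{cases}$$
*Then $x_n\to P_{Fix(V)\cap Fix(S)}u$ strongly. In particular, this holds for arbitrary $\{\lambda_n\}\subset[a,b]$ whenever $\alpha_n$ decreases to zero and $\sum\alpha_n(1-\beta_n)=\infty$.*

*Proof.* Expanding the defining inequality shows that $A=I-V$ is $\frac{1-k}2$-inverse-strongly monotone. Every fixed point of $V$ belongs to $VI(C,A)$. Conversely, if $x\in VI(C,A)$, testing with $y=Vx$ gives $Vx=x$. Finally, $x_n-\lambda_nAx_n\in C$, so the displayed scheme is (1.1). Theorem 3.1 and Corollary 3.2 now apply. ∎
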